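\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title[On dimension-free stability of Wonham filter]
{On dimension-free stability of Wonham filter for exclusion type signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Markov signal on $\{0,1\}^V$, observed linearly in white noise, whose sites flip at rates $b_x,d_x>0$ and interact through pair jumps. We assume an explicit inequality for each pair of sites, which holds for every symmetric exclusion process observed site by site. Then, along every observation path, two differently initialized Wonham filters differ on a set $A$ of sites by at most $2|A|\exp(-2\min_x\sqrt{b_xd_x}\,t)$. The bound involves neither the size of the system, nor the strength of the interaction, nor the noise level. For two-way pair jumps, the inequality cannot be relaxed. If the pair jumps conserve particles, the almost sure rate improves to $\min_x(b_x+d_x)$.
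\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL} (see also \cite{BCL}), Chigansky and Liptser showed that the Wonham filter for a chain with intensities $\lambda_{ij}$ forgets its initial condition at the rate
\begin{equation}\label{old}
2\min_{i\ne j}\sqrt{\lambda_{ij}\lambda_{ji}}
\end{equation}
of Atar and Zeitouni \cite{AZ}, at every time and whatever is observed. Cohen and Fausti \cite{CF} turned this into a contraction in the Hilbert metric. For a signal made of many components, \eqref{old} is zero, since most states are not connected by a single jump. There is also a real obstruction in high dimension. Rebeschini and van Handel \cite{RH2} found an ergodic lattice signal whose filter loses stability when the observations become accurate. The dimension-free rates known to us require either weak interaction \cite{RH1} or a continuous state space with a log-concave structure \cite{Wh}. In this paper we show that the rate \eqref{old} \emph{of a single site} governs the whole filter for a class of arbitrarily strongly interacting signals.

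Let $V$ be a set of $N$ sites, and let the signal $X=(X_t)_{t\ge0}$ be a Markov chain on $\mathbb S=\{0,1\}^V$ with initial distribution $\nu$ and the following intensities matrix $\Lambda$. A particle is born at an empty site $x$ at rate $b_x$, and dies there at rate $d_x$. It jumps from $x$ to an empty site $y$ at rate $p_{xy}$. Two empty sites $x,y$ are filled together at rate $u_{xy}=u_{yx}$, and two occupied ones are emptied together at rate $v_{xy}=v_{yx}$. The case $p_{xy}=p_{yx}$, $u=v=0$ is called \emph{symmetric exclusion}. The observation is
$$
Y_t=\int_0^tHX_s\,ds+W_t,
$$
where $W$ is a vector Wiener process independent of $X$, and the matrix $H$ absorbs the noise intensity. Put $G=H^*H$. The observation is \emph{site by site} if $H=\diag(h_x)$.

The Wonham filter (\cite{W}, \cite[Ch.~9]{LS}) started from $\beta$ is $\pi^\beta_t=U_t\beta/\|U_t\beta\|$. Here $\|\cdot\|$ is the $\ell^1$ norm and $U_t$ is the fundamental matrix of the Zakai equation. By the It\^o formula,
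\begin{equation}\label{zakai}
U_t=D_tZ_t,\qquad \dot Z_t=D_t^{-1}MD_tZ_t,\qquad Z_0=I,
\end{equation}
where $D_t=\diag\big(e^{\langle Y_t,H\eta\rangle}\big)_{\eta\in\mathbb S}$ and $M=\Lambda^*-\frac12\diag\big(|H\eta|^2\big)_{\eta\in\mathbb S}$. This defines the filter for every continuous path with $Y_0=0$. We write $\pi^\xi_t$ if $\beta$ is the point mass at $\xi$.

Our assumption is that for all $x\ne y$
\begin{equation}\label{cond}
\big|p_{xy}+p_{yx}-u_{xy}-v_{xy}-G_{xy}\big|\le 2\sqrt{p_{xy}p_{yx}}+2\sqrt{u_{xy}v_{xy}}.
\end{equation}
For symmetric exclusion it reads $0\le G_{xy}\le4p_{xy}$. So it holds on any graph, for any jump rates and any site by site observation, and it also admits sensors which blur neighbouring sites.

For $A\subseteq V$, let $\|\mu-\mu'\|_A$ be the $\ell^1$ distance between the marginals $\mu_A,\mu'_A$ on $\{0,1\}^A$. Their Hilbert distance is
$\Delta_A(\mu,\mu')=\max\log(\mu_A/\mu'_A)-\min\log(\mu_A/\mu'_A)$. Set
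$$
\kappa=2\min_x\sqrt{b_xd_x},\qquad \delta=\min_x(b_x+d_x).
$$

\begin{theorem}\label{th1}
Assume \eqref{cond} and $\kappa>0$. Then for every continuous observation path, all $\beta',\beta''$, all $A\subseteq V$ and $t>0$,
\begin{equation}\label{main}
\Delta_A\big(\pi^{\beta'}_t,\pi^{\beta''}_t\big)\le4|A|\artanh e^{-\kappa t},
\qquad
\big\|\pi^{\beta'}_t-\pi^{\beta''}_t\big\|_A\le2|A|e^{-\kappa t}.
\end{equation}
\end{theorem}

Thus the whole filter, which has $2^N$ entries, forgets in time of order $\kappa^{-1}\log N$. For $N=1$ we recover the two-state case of \cite{CL,CF}. The first bound is attained on every graph: take symmetric exclusion with $b_x=d_x=\kappa/2$ and $H=0$, started from the empty and the full configurations. Condition \eqref{cond} is sharp as well.

\begin{theorem}\label{th2}
Let $p,q$ be both positive or both zero, let the same hold for $u,v$, and let $|p+q-u-v-g|>2\sqrt{pq}+2\sqrt{uv}$. Then for every $\varepsilon>0$ there is a model with the following properties. It has $b_xd_x\equiv1$. For each suitably ordered pair, $(p_{xy},p_{yx},u_{xy},v_{xy},G_{xy})$ is a nonnegative multiple of $(p,q,u,v,g)$. For some $\beta',\beta''$ there is no constant $C$ such that $\|\pi^{\beta'}_t-\pi^{\beta''}_t\|\le Ce^{-\varepsilon t}$ for all $t$, $P$-a.s.
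\end{theorem}

Theorem \ref{th1} concerns the worst path. Along typical paths, and for pair jumps that conserve particles, the geometric mean can be replaced by the arithmetic one. A bound independent of the observation survives even when most sites do not flip at all.

\begin{theorem}\label{th3}
Assume \eqref{cond} and $u=v=0$.

{\rm(a)} If $\nu$ is a product measure, then
\begin{equation}\label{mean}
E\big\|\pi^{X_0}_t-\pi^\nu_t\big\|\le Ne^{-\delta t},\quad t\ge0.
\end{equation}

{\rm(b)} If $\kappa>0$, then for all $\nu,\beta',\beta''$
\begin{equation}\label{as}
\sup_{t\ge0}e^{\delta t}\big\|\pi^{\beta'}_t-\pi^{\beta''}_t\big\|<\infty,\quad P\text{-a.s.}
\end{equation}

{\rm(c)} Let $\nu$ be a product measure and $p_{xy}=p_{yx}$. Let $\phi_x$ be the mean lifetime of the random walk which starts at $x$, has jump rates $p$, and is killed at each site $y$ at rate $b_y+d_y$. If $\tau=\max_x\phi_x<\infty$, then
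\begin{equation}\label{poly}
E\big\|\pi^{X_0}_t-\pi^\nu_t\big\|\le4N\sqrt{N\tau/t},\quad t>0.
\end{equation}
\end{theorem}

If $b_x+d_x\equiv\delta$, the mean number of particles relaxes exactly as $e^{-\delta t}$. In that case \eqref{as} says that the filter inherits the full rate of the signal. Part (c) covers exclusion driven by reservoirs at the boundary.

Theorem \ref{th1} has two further consequences. The first rules out, for these signals, the loss of stability found in \cite{RH2}.

\begin{theorem}\label{th4}
Consider symmetric exclusion on a countable set $V$, observed site by site with arbitrary $h_x$. Assume $\sup_x(b_x+d_x+\sum_yp_{xy})<\infty$ and $\kappa=2\inf_x\sqrt{b_xd_x}>0$. Then for any law of $X_0$, any finite $A$ and $t>0$, $P$-a.s.,
$$
\big\|P(X_t\in\cdot\,|X_0,Y_{[0,t]})-P(X_t\in\cdot\,|Y_{[0,t]})\big\|_A\le2|A|e^{-\kappa t}.
$$
\end{theorem}

The second is a dimension-free form, for the jump rates, of the robustness studied in \cite{CH,CF}.

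\begin{theorem}\label{th5}
Consider symmetric exclusion on a finite set $V$, observed site by site. Assume $L^{-1}\le b_x,d_x\le L$, $h_x^2\le L$ and $\sum_yp_{xy}\le L$ for all $x$. Let $\tilde\pi^\beta_t$ be the filter computed from $Y$ with wrong symmetric jump rates $\tilde p_{xy}\ge0$. Then for all $\beta$ and $t>0$,
\begin{equation}\label{robust}
\frac1N\sum_xE\big|\pi^\nu_t(\eta_x=1)-\tilde\pi^\beta_t(\eta_x=1)\big|
\le2e^{-\kappa t}+\frac CN\sum_{\{x,y\}}|p_{xy}-\tilde p_{xy}|,
\end{equation}
where $C$ depends only on $L$.
\end{theorem}

For nearest neighbour jumps in a box of $\mathbb Z^m$, one may delete the edges between cubes of side $l$. With a product prior, $\tilde\pi$ then splits into separate filters for the cubes, and the last term in \eqref{robust} is $O(1/l)$ uniformly in $N$ and $t$.

Let us indicate what is borrowed. The proof in \cite{CL} shows that the range of a ratio of two filters shrinks. We follow instead the range of the ratio of their generating polynomials over a complex domain. After a diagonal change of variables, \eqref{cond} is the Lee--Yang condition of Suzuki and Fisher \cite{SF}. That symmetric exclusion preserves zero-free polynomials is due to Borcea, Br\"and\'en and Liggett \cite{BBL}; see also \cite{Wa}. The application of the Schwarz lemma to the range of a ratio is the device by which Bravyi, Gosset, Liu and Wong \cite{BGLW} bounded the spectral gap of Suzuki--Fisher Hamiltonians; see also \cite{RT,Wei}. For symmetric $M$ and a linear path $Y$, the exponent $\kappa$ is their gap. Lemma \ref{key} adapts this device to the non-symmetric, time dependent flow \eqref{zakai}, and the local bound \eqref{main} comes from applying it to the adjoint flow. Theorem \ref{th3} rests on a different argument, a supermartingale built from conditional covariances.

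\section{Proof of Theorem \ref{th1}}

Identify a vector $f\in\mathbb C^{\mathbb S}$ with the polynomial $f(z)=\sum_\eta f_\eta\prod_xz_x^{\eta_x}$. Let $\HH=\{\operatorname{Re}z>0\}$, so that $i\HH$ is the upper half-plane. Call $f$ \emph{$\HH$-stable} if it has no zeros in $\HH^V$, and define $i\HH$-stability likewise.

Let $F_x$ be the permutation matrix which flips the site $x$, and let $S_{xy}$ be the one which exchanges the sites $x$ and $y$. Let $\Pi_{xy}$ act on the variables $z_x,z_y$ only, sending $1$ and $z_xz_y$ to $0$, and each of $z_x,z_y$ to $z_x+z_y$. The following matrices will be called \emph{elementary}:
\begin{itemize}
\item[(E1)] the \emph{scalings} $\diag(e^{a(\eta)})$, where $a$ is a real affine function;
\item[(E2)] $e^{aF_x}$, $e^{aS_{xy}}$ and $e^{a\Pi_{xy}}$, where $a\ge0$;
\item[(E3)] $F_x$.
\end{itemize}
All of them are symmetric and invertible.

We use one result of Borcea and Br\"and\'en \cite[Theorem 1.1]{BB}. If $T$ is a linear operator on $\mathbb C^{\mathbb S}$ whose symbol $T\big[\prod_x(z_x+w_x)\big]$ does not vanish for $z,w\in(i\HH)^V$, then $T$ maps each $i\HH$-stable polynomial to an $i\HH$-stable one or to zero.

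\subsection{Auxiliary lemmas}
In the three lemmas below, $\kappa=0$ is allowed.

\begin{lemma}\label{elem}
Elementary matrices preserve $\HH$-stability, and those of types {\rm(E1)} and {\rm(E2)} also preserve $i\HH$-stability. If $f$ is $\HH$-stable and $c\ge0$, then $f+cS_{xy}f$ is $\HH$-stable or zero.
\end{lemma}

\begin{proof}
A scaling multiplies $f$ and its variables by positive numbers, and $F_xf(z)=z_xf(\ldots,1/z_x,\ldots)$. This settles (E1) and (E3). Next,
\begin{equation}\label{mobius}
e^{aF_x}f(z)=(z_x\sinh a+\cosh a)\,
f\Big(\ldots,\frac{z_x\cosh a+\sinh a}{z_x\sinh a+\cosh a},\ldots\Big).
\end{equation}
The M\"obius map here takes each of $\HH$ and $i\HH$ into itself, and the first factor vanishes in neither.

The matrices $e^{aS_{xy}}$ and $e^{a\Pi_{xy}}$ are positive multiples of $I+cS_{xy}$ and $I+c\Pi_{xy}$ with some $c\ge0$. For any $c\ge0$, the symbols of the latter are, up to nonvanishing factors,
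\begin{equation}\label{symbol}
(\alpha_1+\alpha_2)(\alpha_3+\alpha_4)+c(\alpha_1+\alpha_4)(\alpha_2+\alpha_3),
\end{equation}
with $\alpha=(z_x,w_x,z_y,w_y)$ and $\alpha=(z_x,w_x,w_y,z_y)$ respectively. Let all $\alpha_j\in i\HH$ and put $\mu(s)=(s+\alpha_2)/(s+\alpha_4)$. The set $\mu(i\HH)$ is a disc or a point, hence convex, and it does not contain $0$. Therefore $\mu(\alpha_1)+c\mu(\alpha_3)\ne0$, which says that \eqref{symbol} is nonzero. So both operators map $i\HH$-stable polynomials to $i\HH$-stable ones or to zero. They commute with the substitution $z\mapsto iz$, so the same holds for $\HH$. For an invertible matrix, the zero output is excluded.
\end{proof}

\begin{lemma}\label{trotter}
Under \eqref{cond}, $U_t$ is a limit of finite products of elementary matrices. Each of these products contains, for some $k$, $k$ separate blocks equal to
\begin{equation}\label{block}
\exp\Big(\frac{\kappa t}{2k}\sum_xF_x\Big).
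\end{equation}
If $u=v=0$, factors of type {\rm(E3)} are not needed.
\end{lemma}

\begin{proof}
Put $\Sigma_{xy}=\diag\big((1-2\eta_x)(1-2\eta_y)\big)$ and
$$
J_{xy}=p_{xy}+p_{yx}-u_{xy}-v_{xy}-G_{xy}.
$$
The diagonal part of $M$ is $\frac14\sum_{\{x,y\}}J_{xy}\Sigma_{xy}$ plus an affine function of $\eta$. Keep it fixed, and increase slightly the rates in the off-diagonal part. This increases $\kappa$ and the bound on $|J_{xy}|$ given by \eqref{cond}. Since $U_t$ is continuous in $M$, we may thus assume that all $b_x,d_x,p_{xy}$ are positive, and that $u_{xy},v_{xy}$ are both positive unless both were zero.

With the scaling $D=\diag\big(\prod_x(d_x/b_x)^{\eta_x/2}\big)$, the single flips contribute
\begin{equation}\label{flips}
D^{-1}\Big(\frac\kappa2\sum_xF_x\Big)D+\sum_x\Big(\sqrt{b_xd_x}-\frac\kappa2\Big)D^{-1}F_xD
\end{equation}
to the off-diagonal part of $M$.

Now fix a pair and drop its indices. Let $K=\frac12F_xF_y(I-\Sigma)$ and $K'=F_xKF_x$. These matrices perform the moves $10\leftrightarrow01$ and $00\leftrightarrow11$ respectively. Conjugation by $\diag(s^{\eta_x}r^{\eta_y})$ multiplies $p_{xy},p_{yx},u,v$ by $r/s$, $s/r$, $sr$, $1/(sr)$. So the jumps of this pair, together with the term $J\Sigma/4$, are conjugate by a scaling to
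\begin{equation}\label{pair}
\bar pK+\bar uK'+\tfrac14J\Sigma
=\bar p\big(K+\tfrac\vartheta2\Sigma\big)+\bar u\,F_x\big(K-\tfrac\vartheta2\Sigma\big)F_x.
\end{equation}
Here $\bar p=\sqrt{p_{xy}p_{yx}}$, $\bar u=\sqrt{uv}$, and $\vartheta=J/(2\bar p+2\bar u)$ lies in $[-1,1]$ by \eqref{cond}. Moreover,
$$
K\pm\tfrac\vartheta2\Sigma=\tfrac{1\pm\vartheta}2S+\tfrac{1\mp\vartheta}2\Pi-\tfrac12I .
$$

Consequently $M=\sum_jM_j$, where each $e^{aM_j}$, $a\ge0$, is a product of elementary matrices, and $M_1$ is the first term of \eqref{flips}. Type (E3) is used only if some $\bar u>0$. Put $B_k=\prod_je^{tM_j/k}=I+tM/k+O(k^{-2})$. The coefficients of \eqref{zakai} are continuous, so the Euler scheme converges:
$$
U_t=\lim_{k\to\infty}D_t\big(D_{t_{k-1}}^{-1}B_kD_{t_{k-1}}\big)\cdots\big(D_{t_0}^{-1}B_kD_{t_0}\big),\qquad t_j=jt/k.
$$
These products have the required form.
\end{proof}

The next lemma takes the place of the max--min estimate of \cite{CL}. Its mechanism is that of \cite[Theorem 2]{BGLW}.

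\begin{lemma}\label{key}
Assume \eqref{cond}, and let $T$ be $U_t$ or $U_t^*$.

{\rm(i)} $T$ preserves $\HH$-stability. If $u=v=0$, it also preserves $i\HH$-stability.

{\rm(ii)} Let $f$ be $\HH$-stable, and let $g/f$ map $\HH^V$ into an open set $\Omega\subseteq\mathbb C$. Let $\psi$ be holomorphic on $\Omega$ with $|\psi|\le1$. Then $Tg/Tf$ maps $\HH^V$ into $\Omega$, and
\begin{equation}\label{osc}
\Big|\psi\Big(\frac{Tg}{Tf}(z)\Big)-\psi\Big(\frac{Tg}{Tf}(z')\Big)\Big|\le2e^{-\kappa t},\qquad z,z'\in\HH^V.
\end{equation}
\end{lemma}

\begin{proof}
Elementary matrices are symmetric, so Lemma \ref{trotter} holds for $U_t^*$ as well. Since $T$ is invertible, (i) follows from Lemma \ref{elem} and the Hurwitz theorem.

If $c$ is not a value of $g/f$, then $g-cf$ is $\HH$-stable. Hence a matrix which preserves $\HH$-stability, applied to both $f$ and $g$, can only shrink the range of their ratio. In particular $Tg/Tf$ takes values in $\Omega$, and no elementary factor increases the diameter of the range of $\psi(g/f)$.

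Regard $\psi(g/f)$ as a function $\Psi$ of the variables $\zeta_x=(z_x-1)/(z_x+1)$, which range over the unit disc. By \eqref{mobius}, the block \eqref{block} replaces $\Psi(\zeta)$ by $\Psi(r\zeta)$, where $r=e^{-\kappa t/k}$. The function $s\mapsto\Psi(s\zeta)-\Psi(s\zeta')$ is holomorphic in the unit disc, vanishes at $0$, and is bounded by the diameter of the range of $\Psi$. By the Schwarz lemma, each block multiplies this diameter by at most $r$. Initially the diameter is at most $2$. So \eqref{osc} holds for each approximating product, and hence for $T$.
\end{proof}

\subsection{The proof of (\ref{main})}

Since $\kappa>0$, the chain is irreducible, and $U_t$ has positive entries. For $a\in\{0,1\}^A$, let $\chi_a\in\mathbb R^{\mathbb S}$ be the indicator of $\{\eta|_A=a\}$. Its polynomial
$$
\chi_a(z)=\prod_{x\in A}z_x^{a_x}\prod_{x\notin A}(1+z_x)
$$
is $\HH$-stable. Let $a'$ be obtained from $a$ by adding a particle at a site $y\in A$. Then $\chi_{a'}/\chi_a=z_y$ takes values in $\Omega=\HH$. Put
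$$
R(\xi)=\frac{(U_t^*\chi_{a'})_\xi}{(U_t^*\chi_a)_\xi},\qquad R_+=\max_\xi R(\xi),\qquad R_-=\min_\xi R(\xi).
$$
The number $R(\xi)$ is the limit of $U^*_t\chi_{a'}(z)/U_t^*\chi_a(z)$ along $z_x=s^{2\xi_x-1}$, $s\to\infty$. Apply \eqref{osc} with $T=U_t^*$ and $\psi(w)=(w-c)/(w+c)$, where $c=\sqrt{R_+R_-}$. This gives
$$
2\tanh\Big(\frac14\log\frac{R_+}{R_-}\Big)=\psi(R_+)-\psi(R_-)\le2e^{-\kappa t}.
$$
For every $\beta$,
$$
\frac{\pi^\beta_t(\eta|_A=a')}{\pi^\beta_t(\eta|_A=a)}=\frac{\langle U_t^*\chi_{a'},\beta\rangle}{\langle U_t^*\chi_a,\beta\rangle}\in[R_-,R_+].
$$
Let $\varrho(a)=\pi_t^{\beta'}(\eta|_A=a)/\pi_t^{\beta''}(\eta|_A=a)$. We have shown that $\log\varrho$ changes by at most $4\artanh e^{-\kappa t}$ along each edge of the cube $\{0,1\}^A$. The first bound in \eqref{main} follows.

The function $\varrho$ has mean one under $\pi_t^{\beta''}$. Assume it is not constant, and let $\varrho_-<\varrho_+$ be its extreme values. By convexity of $|\varrho-1|$,
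$$
\big\|\pi^{\beta'}_t-\pi^{\beta''}_t\big\|_A
\le2\frac{(\varrho_+-1)(1-\varrho_-)}{\varrho_+-\varrho_-}
\le2\frac{(\sqrt{\varrho_+}-\sqrt{\varrho_-})^2}{\varrho_+-\varrho_-}
=2\tanh\frac{\Delta_A}4 .
$$
Since $\tanh(|A|s)\le|A|\tanh s$ for $s\ge0$, the second bound follows. \qed

\section{Proof of Theorem \ref{th2}}

{\bf 1.} Put
$$
\alpha_1=\tfrac12\big(\sqrt{pq}+\sqrt{uv}\big),\quad
\alpha_2=\tfrac12\big(\sqrt{pq}-\sqrt{uv}\big),\quad
\alpha_3=\tfrac14(p+q-u-v-g).
$$
Then $|\alpha_3|>\alpha_1\ge|\alpha_2|$. Set $c=4/(|\alpha_3|-\alpha_1)$. Let $V$ be the disjoint union of two sets $V_1,V_2$ of $k$ sites each. Give each pair in $V_1\times V_2$ the parameters $\frac ck(p,q,u,v,g)$, and give all other pairs zero parameters. Put $G_{xx}=c|g|+1$. Then $G$ is positive definite, and we take $H=G^{1/2}$.

As in \eqref{pair}, a scaling with one parameter on $V_1$ and another on $V_2$ symmetrizes all the pair rates. Choose $b_x,d_x$ with $b_xd_x=1$ so that the same scaling turns both into $1$.

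For the path $Y_t=t\mathsf y$ we have $U_t=e^{tM_{\mathsf y}}$, where $M_{\mathsf y}=M+\diag\langle\mathsf y,H\eta\rangle$. Since $H$ is invertible, $\mathsf y$ can be chosen to cancel the linear part of the diagonal. Introduce the Pauli matrices $\sigma^1_x=F_x$, $\sigma_x^3=\diag(1-2\eta_x)$, $\sigma_x^2=i\sigma_x^1\sigma_x^3$, and the sums $A_j=\sum_{x\in V_1}\sigma_x^j$, $B_j=\sum_{x\in V_2}\sigma_x^j$. Up to a multiple of $I$, the matrix $M_{\mathsf y}$ is similar to
$$
Q=\frac ck\sum_{j=1}^3\alpha_jA_jB_j+A_1+B_1 .
$$
Flipping all sites of $V_2$ changes the signs of $\alpha_2$ and $\alpha_3$, so we may assume $\alpha_3>0$.

\medskip
{\bf 2.} The matrix $Q$ is real, symmetric and irreducible, with nonnegative off-diagonal entries. Let $\lambda_1>\lambda_2$ be its two largest eigenvalues, and let $\varphi$ be its Perron vector of unit Euclidean length. The diagonal entry at the empty configuration gives $\lambda_1\ge c\alpha_3k$.

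For $x\ne y$ we have $\sum_j\sigma^j_x\sigma^j_y=2S_{xy}-I\le I$. Hence $\sum_jA_j^2$ and $\sum_jB_j^2$ are at most $k(k+2)$. Using $\pm2A_jB_j\le A_j^2+B_j^2$, we get
$$
c\alpha_3k\le\langle\varphi,Q\varphi\rangle\le c\alpha_1(k+2)+\frac4k\langle\varphi,A_3B_3\varphi\rangle+2k .
$$
So for $k\ge2c\alpha_1$, the diagonal matrix $\Theta=A_3+B_3$ satisfies
$$
|\Theta\varphi|^2\ge4\langle\varphi,A_3B_3\varphi\rangle\ge k^2 .
$$
The flip of all sites commutes with $Q$, so it fixes $\varphi$, and it changes the sign of $\Theta$. Hence $\Theta\varphi\perp\varphi$. A jump changes $\Theta$ by at most $4$, and the off-diagonal row sums of $Q$ are at most $2c\alpha_1k+2k$. Therefore
$$
\langle\Theta\varphi,(\lambda_1-Q)\Theta\varphi\rangle
=\frac12\sum_{\eta\ne\eta'}Q_{\eta\eta'}\varphi_\eta\varphi_{\eta'}(\Theta_\eta-\Theta_{\eta'})^2\le16(c\alpha_1+1)k .
$$
Thus $\lambda_1-\lambda_2\le16(c\alpha_1+1)/k$, which is less than $\varepsilon$ for large $k$.

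\medskip
{\bf 3.} Let $f_1>0$ and $f_2$ be the corresponding real eigenvectors of $M_{\mathsf y}$, with $f_2$ so small that $f_1+f_2>0$. Take $\beta'\propto f_1$ and $\beta''\propto f_1+f_2$. Along the path $t\mathsf y$, the quantity $e^{(\lambda_1-\lambda_2)t}\|\pi_t^{\beta'}-\pi_t^{\beta''}\|$ has a positive limit. So no bound $Ce^{-\varepsilon t}$ holds along this path. On the other hand, the filters at time $t$ are continuous functions of $Y_{[0,t]}$, whose law is equivalent to the Wiener measure. An almost sure bound would therefore hold along every path. \qed

\section{Proof of Theorem \ref{th3}}

Let $n(\eta)=\sum_x\eta_x$. Write $E_t,\Cov_t,\Var_t$ for moments conditioned on $Y_{[0,t]}$, with functions on $\mathbb S$ evaluated at $X_t$. In the two lemmas below, the assumptions of Theorem \ref{th3} hold, $\nu$ is a product measure, and $\theta=X_0(x)$ for a fixed site $x$ with $0<E\theta<1$.

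\subsection{Auxiliary lemmas}

\begin{lemma}\label{signs}
For every increasing function $\Phi$ on $\mathbb S$ and every site $y$,
$$
\Cov_t(\theta,\Phi)\ge0,\qquad \Cov_t(\eta_y,n)\ge0 .
$$
\end{lemma}

\begin{proof}
Let $m_y=EX_0(y)$. The generating polynomial of the conditional law of $(1-\theta,X_t)$, in the variables $(w,z)$, is proportional to
$$
U_t\Big[\big((1-m_x)w+m_xz_x\big)\prod_{y\ne x}(1-m_y+m_yz_y)\Big].
$$
For each $w\in i\HH$, the expression in brackets is $i\HH$-stable in $z$. By Lemma \ref{key}(i), the whole polynomial is $i\HH$-stable in $(w,z)$. A law with this property is negatively associated \cite[Theorem 4.9]{BBL}, that is, increasing functions of disjoint sets of coordinates have nonpositive covariance. This proves the first inequality.

The polynomial $f=U_t\nu$ is $\HH$-stable. Fix all variables but $z_y$ in $\HH$. Then $\partial_yf/f$ is either $0$ or $1/(z_y-r)$ with $\operatorname{Re}r\le0$. Hence $\omega(s)=(\partial_yf/f)(s,\ldots,s)$ has nonnegative real part on $\HH$, and the Schwarz--Pick inequality gives $|\omega'(1)|\le\omega(1)$. Since $s\omega(s)=E_t(\eta_ys^n)/E_ts^n$, we get $\Cov_t(\eta_y,n)=\omega(1)+\omega'(1)\ge0$.
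\end{proof}

\begin{lemma}\label{super}
Put $C_t=\Cov_t(\theta,n)$, and let $\pi_t^{[j]}$ be the filter started from $\nu(\cdot\,|\eta_x=j)$. Then $e^{\delta t}C_t$ is a nonnegative supermartingale, $C_0\le1/4$, and
\begin{equation}\label{tv}
\Var_t(\theta)\,\big\|\pi^{[1]}_t-\pi^{[0]}_t\big\|\le2C_t .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_t=\Cov_t(\theta,H\eta)$ and $a^\Phi_t=\Cov_t(\Phi,H\eta)$. These are the coefficients of the innovation in the equations for $E_t\theta$ and $E_t\Phi$. The Wonham equation for the chain $(\theta,X_t)$ and the It\^o formula give
\begin{equation}\label{cov}
d\Cov_t(\theta,\Phi)=\big(\Cov_t(\theta,\Lambda\Phi)-\langle a_t,a_t^\Phi\rangle\big)dt+d(\text{martingale}).
\end{equation}
Take $\Phi=n$. The pair jumps conserve $n$, so $\Lambda n=\sum_y\big(b_y-(b_y+d_y)\eta_y\big)$. By Lemma \ref{signs}, $C_t\ge0$ and $\Cov_t(\theta,\Lambda n)\le-\delta C_t$. Since $u=v=0$, condition \eqref{cond} gives $G_{yy'}\ge(\sqrt{p_{yy'}}-\sqrt{p_{y'y}})^2$ for $y\ne y'$. So all entries of $G$ are nonnegative, and by Lemma \ref{signs} again,
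$$
\langle a_t,a^n_t\rangle=\sum_{y,y'}G_{yy'}\Cov_t(\theta,\eta_y)\Cov_t(\eta_{y'},n)\ge0 .
$$
This proves the supermartingale property. Also $C_0=\Var\theta\le1/4$.

If $|\Phi|\le1$, then both functions $2n\pm\Phi$ are increasing, whence $|\Cov_t(\theta,\Phi)|\le2C_t$. Since $\Cov_t(\theta,\Phi)=\Var_t(\theta)\langle\pi_t^{[1]}-\pi_t^{[0]},\Phi\rangle$, we obtain \eqref{tv}.
\end{proof}

\subsection{The proof of (\ref{mean})}

Enumerate the sites as $x_1,\ldots,x_N$. Let $\pi_t^{(k)}$ be the conditional law of $X_t$ given $Y_{[0,t]}$ and $X_0(x_1),\ldots,X_0(x_k)$. Then $\pi_t^{(0)}=\pi_t^\nu$ and $\pi_t^{(N)}=\pi_t^{X_0}$. Condition on the first $k-1$ initial values. The prior is still a product measure, and we take $\theta=X_0(x_k)$. If $\theta$ is deterministic, then $\pi_t^{(k)}=\pi_t^{(k-1)}$. Otherwise
$$
\pi_t^{(k)}-\pi_t^{(k-1)}=(\theta-E_t\theta)\big(\pi_t^{[1]}-\pi_t^{[0]}\big),\qquad E_t|\theta-E_t\theta|=2\Var_t\theta .
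$$
By \eqref{tv},
\begin{equation}\label{step}
E\big\|\pi_t^{(k)}-\pi_t^{(k-1)}\big\|\le4EC_t .
\end{equation}
The right side is at most $e^{-\delta t}$ by Lemma \ref{super}. Summing over $k$ gives \eqref{mean}. \qed

\subsection{The proof of (\ref{as})}

The entries of $U_1$ are positive, and those of $U_tU_1^{-1}$ are nonnegative for $t\ge1$. So for any two priors $\mu,\mu'$,
\begin{equation}\label{lr}
\sup_{t\ge1}\frac{\|U_t\mu'\|}{\|U_t\mu\|}\le\max_\eta\frac{(U_1\mu')_\eta}{(U_1\mu)_\eta}<\infty .
\end{equation}
The ratio on the left is the likelihood ratio of $Y_{[0,t]}$ under the two priors, and the bound depends only on $Y_{[0,1]}$. Hence the laws of the entire path $Y$ under different priors are equivalent.

Let $\xi,\xi'$ differ only at $x$. Apply Lemma \ref{super} to the prior giving mass $1/2$ to each of them. A nonnegative supermartingale is bounded a.s. By \eqref{lr}, $\inf_t\Var_t\theta>0$. So \eqref{tv} yields $\sup_te^{\delta t}\|\pi_t^\xi-\pi_t^{\xi'}\|<\infty$ a.s. under this prior, and therefore under any prior. The triangle inequality extends this to all pairs $\xi,\xi'$. Finally, every $\pi^\beta_t$ is a convex combination of the $\pi_t^\xi$. \qed

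\subsection{The proof of (\ref{poly})}

The claim is trivial for $t<\tau$. By \eqref{step}, it suffices to show that $EC_t\le\sqrt{N\tau/t}$ for $t\ge\tau$.

The lifetimes satisfy $\sum_{y'}p_{yy'}(\phi_y-\phi_{y'})+(b_y+d_y)\phi_y=1$. So the increasing function $\Phi=\sum_y\phi_y\eta_y$ has $\Lambda\Phi=\text{const}-n$, and
$$
\Gamma:=\Lambda\Phi^2-2\Phi\Lambda\Phi
\le\sum_{\{y,y'\}}p_{yy'}(\phi_y-\phi_{y'})^2+\sum_y(b_y+d_y)\phi_y^2=\sum_y\phi_y\le N\tau .
$$
As in \eqref{cov}, the drift of $\Var_t\Phi$ equals $E_t\Gamma-2\Cov_t(\Phi,n)-|a_t^\Phi|^2$. By Lemma \ref{signs}, $\Cov_t(\Phi,n)\ge0$. Hence
$$
E\int_0^t|a_s^\Phi|^2ds\le\Var\Phi(X_0)+N\tau t\le\tfrac14N\tau^2+N\tau t .
$$
Also $E\int_0^t|a_s|^2ds=\Var(E_t\theta)\le1/4$. Now integrate \eqref{cov}, using $\Cov_t(\theta,\Phi)\ge0$ and $\Cov_0(\theta,\Phi)\le\tau/4$. Since $EC_s$ is nonincreasing, the Cauchy--Schwarz inequality gives
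$$
t\,EC_t\le\int_0^tEC_s\,ds\le\frac\tau4+\frac12\sqrt{\tfrac14N\tau^2+N\tau t}\le\sqrt{N\tau t},\qquad t\ge\tau,
$$
as required. \qed

\section{Proof of Theorem \ref{th4}}

Construct $X$ by stirring (see \cite[Ch.~VIII]{Li}). The contents of $x$ and $y$ are exchanged at rate $p_{xy}$, and the site $x$ is resampled at rate $b_x+d_x$. For finite sets $V_k\uparrow V$, let $X^k$ start from $X_0|_{V_k}$ and use only the clocks inside $V_k$.

Fix a finite $B\supseteq A$. The rates are bounded, so tracing the values of $X$ on $B\times[0,t]$ back in time involves finitely many sites a.s. Thus $X^k=X$ on $B\times[0,t]$ with probability tending to one. Let $Y^B$ be the observations of the sites of $B$ up to time $t$. The law of $(X_0|_B,Y^B,X_t|_A)$ in the $k$-th model then converges in total variation to its law in the infinite model. Along a subsequence, the densities converge almost everywhere. So do the conditional laws of $X_t|_A$ given $(X_0|_B,Y^B)$ and given $Y^B$.

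In the $k$-th model, these conditional laws are marginals of two Wonham filters with different priors and with $h_x=0$ outside $B$. By Theorem \ref{th1}, they are within $2|A|e^{-\kappa t}$ of each other. The same is therefore true in the infinite model. It remains to let $B\uparrow V$ and use martingale convergence. \qed

\section{Proof of Theorem \ref{th5}}

{\bf 1.} Both models satisfy \eqref{cond}, with the same $\kappa\ge2/L$. By Theorem \ref{th1} with $|A|=1$, replacing both initial conditions of the filters by the uniform distribution changes the left side of \eqref{robust} by at most $2e^{-\kappa t}$.

Let $\rho_s=U_s\mathbf 1$, $\tilde U_{s,t}=\tilde U_t\tilde U_s^{-1}$, and
$$
f_s=\tilde U_{s,t}\rho_s,\qquad g^{xy}_s=\tilde U_{s,t}S_{xy}\rho_s .
$$
After normalization, $f_0$ and $f_t$ are the two filters to be compared. By \eqref{zakai}, $f_s=\tilde U_t\tilde Z_s^{-1}Z_s\mathbf 1$ is differentiable, and $\dot f_s=\sum_{\{x,y\}}(p_{xy}-\tilde p_{xy})(g_s^{xy}-f_s)$. Let $m(f)\in[0,1]^V$ be the mean of $\eta$ under $f/\|f\|$. Then
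\begin{equation}\label{duhamel}
\frac d{ds}m(f_s)=\sum_{\{x,y\}}(p_{xy}-\tilde p_{xy})\,w_s^{xy}\big(m(g_s^{xy})-m(f_s)\big),
\qquad w_s^{xy}=\frac{\|g^{xy}_s\|}{\|f_s\|}.
\end{equation}

\medskip
{\bf 2.} The polynomial $\rho_s$ is $\HH$-stable and has positive coefficients. By Lemma \ref{elem}, $S_{xy}\rho_s/\rho_s$ takes values in $\Omega=\mathbb C\setminus(-\infty,0]$. The function $\psi(w)=\tanh\big(\frac14\log(w/w_s^{xy})\big)$ is bounded by one on $\Omega$. The matrix $\tilde U_{s,t}$ is of the form \eqref{zakai} for the shifted path, so Lemma \ref{key} applies to it.

Regard $\Psi=\psi(g_s^{xy}/f_s)$ as a function of $\zeta$. Its gradient at $0$ is $\frac12\big(m(g_s^{xy})-m(f_s)\big)$. Let $\epsilon$ be the vector of signs of this gradient. By \eqref{osc}, the function $r\mapsto\Psi(r\epsilon)-\Psi(-r\epsilon)$ is bounded by $2e^{-\kappa(t-s)}$ in the unit disc. The Cauchy estimate for its derivative at $0$ gives
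\begin{equation}\label{l1}
\big\|m(g_s^{xy})-m(f_s)\big\|\le2e^{-\kappa(t-s)} .
\end{equation}

\medskip
{\bf 3.} It remains to bound $Ew_s^{xy}$. In this step $\rho_s(\eta)$ denotes an entry of $\rho_s$. Let $\eta^x$ be $\eta$ flipped at $x$, and put
$$
R_x=\max_{\eta:\,\eta_x=0}\frac{\rho_s(\eta^x)}{\rho_s(\eta)},\qquad
R'_x=\max_{\eta:\,\eta_x=1}\frac{\rho_s(\eta^x)}{\rho_s(\eta)} .
$$
An exchange either does nothing or flips two sites in opposite directions. Hence
\begin{equation}\label{w}
w_s^{xy}\le\max\big(1,R_xR'_y,R'_xR_y\big).
\end{equation}
All moments of $R_x$ and $R_x'$ are locally bounded in $s$. Indeed, $\rho_s$ solves a linear It\^o equation with bounded coefficients, and $\rho_s(\eta)\ge\exp(\langle Y_s,H\eta\rangle+M_{\eta\eta}s)$.

After multiplication by $\exp(-h_xY_s(x)+h_x^2s/2)$, all the ratios defining $R_x$ are continuously differentiable, so their maximum is locally Lipschitz. Therefore $dR_x=\alpha_x\,ds+h_xR_x\,dY_s(x)$, where for almost every $s$ and a maximizing $\eta$,
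$$
\alpha_x=\frac{(\Lambda^*\rho_s)(\eta^x)-R_x(\Lambda^*\rho_s)(\eta)}{\rho_s(\eta)} .
$$
We bound the contributions to $\alpha_x$ separately. The function $\xi\mapsto\rho_s(\xi^x)-R_x\rho_s(\xi)$ is nonpositive on $\{\xi_x=0\}$ and vanishes at $\eta$. So the jumps not involving $x$ contribute at most zero. The flips of $x$ contribute $(1+R_x)(b_x-d_xR_x)$. The exchange of $x$ and $y$ turns $\eta^x$ into $\eta^x$ if $\eta_y=1$, and into $\eta^y$ if $\eta_y=0$. It thus contributes at most $p_{xy}(R_x+R_y)$.

By the It\^o formula, the drift of $R_x^2$ is at most
$$
2R_x(1+R_x)\Big(L-\frac{R_x}L\Big)+6LR_x^2+\sum_yp_{xy}R_y^2
\le C_1-2LR_x^2+\sum_yp_{xy}R_y^2,
$$
where $C_1$ depends only on $L$. Let $\bar R=\max_x\sup_{s\le t}ER_x^2$, which is finite. Since $R_x=1$ at time $0$, integration gives $\bar R\le1+C_1/(2L)+\bar R/2$. So $\bar R\le2+C_1/L$. The same bound holds for $R_x'$, by interchanging particles and holes.

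By \eqref{w}, $Ew_s^{xy}\le5+2C_1/L$. Substitute this and \eqref{l1} into \eqref{duhamel} and integrate over $s$. This gives \eqref{robust} with $C=5L+2C_1$. \qed

\end{document}
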